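\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\bf A Short Proof of Riccati Convergence in Wasserstein Minimax Control Under Stabilizability and Detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Kim and Yang that links the finite- and infinite-horizon cases of linear-quadratic control with a Wasserstein penalty. When the effective input matrix $W=BR^{-1}B^\top-\Xi\Xi^\top/\lambda$ is positive semi-definite (PSD) and stabilizability and observability hold, the theorem states that the Riccati recursion tends to the only PSD solution of an algebraic Riccati equation (ARE), and it expresses this solution through stable generalized eigenvectors. We derive all of this from one bilinear identity. The identity bounds the Hamiltonian trajectories in $\ell^2$, uniformly in the horizon, and shows that the difference of two Riccati iterates is a conserved pairing of such trajectories. The Cauchy--Schwarz inequality then gives existence, uniqueness and convergence together. Detectability suffices in place of observability. For centered data and under the original condition on the penalty, we also recover the finite-horizon optimal policy without Kantorovich duality.
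\end{abstract}

\section{Introduction}

A controller designed from a few disturbance samples can perform poorly under the true disturbance law. Distributionally robust control guards against this by letting an opponent perturb the empirical law. Yang~\cite{Yang} showed that charging the opponent a squared Wasserstein distance leads, in the linear-quadratic case, to a Riccati-type equation. Kim and Yang~\cite{KY} solved the finite-horizon game and determined the limit of its Riccati recursion. We regard the latter result, \cite[Theorem~3]{KY}, as their main theorem. The aim of this work is to prove it with as little machinery as possible.

Under its hypotheses, the theorem is an instance of the classical convergence theorem for the discrete Riccati equation, and several kinds of proof are available. They use the spectrum of a symplectic pencil~\cite{PLS}, monotonicity and comparison of optimal costs~\cite{AM,Bertsekas}, metric contraction~\cite{Bougerol}, or nonlinear Perron--Frobenius theory~\cite{WL}, the last two under stronger hypotheses. The proof in~\cite{KY} quotes convergence from a textbook and identifies the limit through four lemmas on the pencil, two of which rest on~\cite{PLS}. The extended version~\cite{KY2} follows the same route through the pencil. For the finite-horizon game, both papers and the recent work~\cite{WJ} invoke Kantorovich duality~\cite{GK}.

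In this paper, we prove the theorem from one identity and one estimate. We assume that $W\succeq0$, that $(A,\sqrt W)$ is stabilizable and that $(A,\sqrt Q)$ is detectable; these conditions follow from those of~\cite{KY}. The system matrix may be singular, and the terminal weight may be any PSD matrix. No result on Riccati equations, Lyapunov equations or matrix pencils is quoted. The estimate is of a kind familiar in turnpike theory~\cite{PZ,GSS}. Our contribution is to combine it with conservation of the symplectic form, which merges the separate stages of the usual proofs into a single inequality. We also give direct proofs of the finite-horizon theorem and the mean-state stability theorem, \cite[Theorems~1 and~4]{KY}, for centered data and under the conditions on the penalty that those statements require.

Section~\ref{sec:setup} describes the game, and Section~\ref{sec:finite} solves it over a finite horizon. Section~\ref{sec:infinite} contains the whole proof of the main theorem, which does not depend on Section~\ref{sec:finite}, and then treats stability. Section~\ref{sec:rel} compares the proof with earlier ones. Section~\ref{sec:ex} shows by example that detectability cannot simply be dropped.

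\section{The Setup}\label{sec:setup}

We write $\|x\|_S^2:=x^\top Sx$ and use the spectral norm for matrices. PSD matrices are understood to be symmetric. A matrix is \emph{stable} if its eigenvalues lie in the open unit disk.

\subsection{The Penalized Game}

Following~\cite{KY}, consider the system
\[
x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad w_t\in\mathbb R^k,
\]
and empirical laws $\nu_t=\frac1N\sum_{i=1}^N\delta_{\hat w_t^{(i)}}$. As in~\cite{KY}, each $\nu_t$ has mean zero, and its covariance is denoted by $\Sigma_t$. The controller chooses $u_t=\pi_t(x_t)$, and the opponent chooses the law $\mu_t=\gamma_t(x_t,u_t)$ of $w_t$. Policies are Borel measurable. Given $Q,Q_f\succeq0$, $R\succ0$ and $\lambda>0$, the cost-to-go is determined by $J_T^{\pi,\gamma}(x):=\|x\|_{Q_f}^2$ and
\begin{equation}\label{cost}
J_t^{\pi,\gamma}(x):=\|x\|_Q^2+\|u\|_R^2-\lambda W_2(\mu,\nu_t)^2+\int J_{t+1}^{\pi,\gamma}(Ax+Bu+\Xi w)\,\mathrm d\mu(w),
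\end{equation}
where $u=\pi_t(x)$ and $\mu=\gamma_t(x,u)$. Here, $W_2(\mu,\nu)^2$ is the infimum of $\mathbb E\|w-\hat w\|^2$ over all couplings of $w\sim\mu$ and $\hat w\sim\nu$. Laws without a finite second moment incur an infinite penalty and are excluded.\footnote{We evaluate \eqref{cost} only when at least one player uses the policy of Theorem~\ref{thm:fin}. The integrals then exist in the extended sense, so the convention adopted for undefined integrals does not matter.}

The value function is $V_t(x):=\inf_\pi\sup_\gamma J_t^{\pi,\gamma}(x)$. As usual in dynamic programming, a control policy is \emph{optimal} if it attains this infimum for every $(t,x)$.

\subsection{The Riccati Map}

Define
\[
W:=BR^{-1}B^\top-\frac1\lambda\Xi\Xi^\top,\qquad \Phi(X):=Q+A^\top(I+XW)^{-1}XA.
\]
Let $X\succeq0$, and suppose that $W\succeq0$ or $\lambda I\succ\Xi^\top X\Xi$. In either case $S:=I+\sqrt XW\sqrt X\succ0$; in the second, this is because $\|\sqrt X\Xi\|^2<\lambda$. Both $I+XW$ and $I+WX$ have determinant $\det S$, so they are invertible. The relation $(I+XW)\sqrt X=\sqrt XS$ and its transpose give
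\begin{equation}\label{psd}
(I+XW)^{-1}X=\sqrt XS^{-1}\sqrt X=X(I+WX)^{-1}.
\end{equation}
Thus, $\Phi(X)$ is well defined and PSD.

\section{Finite-Horizon Case}\label{sec:finite}

We begin with a single stage. Fix a state $x$ and a matrix $P\succeq0$ with $D:=\lambda I-\Xi^\top P\Xi\succ0$. Set
\begin{equation}\label{cand}
y:=(I+WP)^{-1}Ax,\qquad p:=Py,\qquad u^\star:=-R^{-1}B^\top p,\qquad
w^\star(\hat w):=\tfrac1\lambda\Xi^\top p+\lambda D^{-1}\hat w.
\end{equation}
Since $Ax-Wp=y$, we have
\begin{equation}\label{next}
Ax+Bu^\star+\tfrac1\lambda\Xi\Xi^\top p=y.
\end{equation}
Multiplying by $\Xi^\top P$ gives $\Xi^\top P(Ax+Bu^\star)=\frac1\lambda D\Xi^\top p$. Hence $w^\star$ can also be written as in~\cite{KY}:
\begin{equation}\label{wstar}
w^\star(\hat w)=D^{-1}\big(\Xi^\top P(Ax+Bu^\star)+\lambda\hat w\big).
\end{equation}
These candidates form a saddle point, which can be checked by completing a square.

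\begin{lemma}\label{lem:step}
Let $\nu$ have mean zero and covariance $\Sigma$, and let $\mu^\star$ be the law of $w^\star(\hat w)$ for $\hat w\sim\nu$. Put
\begin{align*}
h(u,\mu)&:=\|x\|_Q^2+\|u\|_R^2-\lambda W_2(\mu,\nu)^2+\int\|Ax+Bu+\Xi w\|_P^2\,\mathrm d\mu(w),\\
v&:=x^\top\Phi(P)x+\mathrm{tr}[Z(P)\Sigma],\qquad Z(P):=\big(I-\tfrac1\lambda\Xi^\top P\Xi\big)^{-1}\Xi^\top P\Xi.
\end{align*}
Then, for every $u$ and every $\mu$ with a finite second moment,
\[
h(u^\star,\mu)\le v\qquad\text{and}\qquad h(u,\mu^\star)\ge v+\|u-u^\star\|_R^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

The lemma leads to the recursion
\begin{equation}\label{ric}
P_t=\Phi(P_{t+1}),\qquad z_t=z_{t+1}+\mathrm{tr}[Z(P_{t+1})\Sigma_t],\qquad P_T=Q_f,\quad z_T=0.
\end{equation}

\begin{assumption}\label{ass:pen}
$\lambda I\succ\Xi^\top P_t\Xi$ for $t=T,T-1,\ldots,1$.
\end{assumption}

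\begin{theorem}[Optimal policy; {\cite[Theorem 1 and Corollary 1]{KY}}]\label{thm:fin}
Suppose that the laws $\nu_t$ are centered and Assumption~\ref{ass:pen} holds. Then, \eqref{ric} is well defined, $V_t(x)=x^\top P_tx+z_t$, and the only optimal policy is
\[
\pi_t^\star(x)=K_tx,\qquad K_t:=-R^{-1}B^\top(I+P_{t+1}W)^{-1}P_{t+1}A.
\]
It forms a saddle point with $\gamma_t^\star(x):=\frac1N\sum_{i=1}^N\delta_{w^\star(\hat w_t^{(i)})}$, where $w^\star$ is given by \eqref{wstar} with $P=P_{t+1}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fin}.
\end{proof}

\section{Infinite-Horizon Case}\label{sec:infinite}

We now let $T\to\infty$. Since $P_t=\Phi^{T-t}(Q_f)$, the task is to relate the iterates of $\Phi$ to the ARE
\begin{equation}\label{are}
P=\Phi(P).
\end{equation}

\begin{assumption}\label{ass:W}
$W\succeq0$, and $A-\sqrt WL_1$ is stable for some $L_1$ (stabilizability).
\end{assumption}

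\begin{assumption}\label{ass:Q}
$A-L_2\sqrt Q$ is stable for some $L_2$ (detectability).
\end{assumption}

Assumption~\ref{ass:W} is made in~\cite{KY}. Observability of $(A,\sqrt Q)$, also assumed there, implies Assumption~\ref{ass:Q} by pole placement~\cite{Wonham}. Footnote~\ref{fn:obs} shows how to use observability without even this fact.

\subsection{One Identity and One Estimate}

We work with the Hamiltonian system
\begin{equation}\label{ham}
x_{t+1}=Ax_t-Wp_{t+1},\qquad p_t=A^\top p_{t+1}+Qx_t,
\end{equation}
that is,
\[
F\begin{bmatrix}x_t\\p_t\end{bmatrix}=G\begin{bmatrix}x_{t+1}\\p_{t+1}\end{bmatrix},\qquad
F:=\begin{bmatrix}A&0\\-Q&I\end{bmatrix},\quad G:=\begin{bmatrix}I&W\\0&A^\top\end{bmatrix}.
\]
Given $X\succeq0$, a horizon $T$ and $x_0\in\mathbb R^n$, put
\[
P_t:=\Phi^{T-t}(X),\qquad x_{t+1}:=(I+WP_{t+1})^{-1}Ax_t,\qquad p_t:=P_tx_t.
\]
By \eqref{psd}, the sequence $(x_t,p_t)_{t=0}^T$ solves \eqref{ham}. We call it the \emph{$(X,T)$-trajectory} from $x_0$.

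Let $(x,p)$ and $(y,q)$ be any two solutions of \eqref{ham}, real or complex. Substituting $q_t=A^\top q_{t+1}+Qy_t$ and then $Ax_t=x_{t+1}+Wp_{t+1}$ gives the identity
\begin{equation}\label{green}
x_t^\top q_t-x_{t+1}^\top q_{t+1}=x_t^\top Qy_t+p_{t+1}^\top Wq_{t+1}.
\end{equation}
Its right-hand side is unchanged when the two solutions are swapped. Therefore,
\begin{equation}\label{omega}
\omega:=x_t^\top q_t-y_t^\top p_t\quad\text{does not depend on }t.
\end{equation}
Applied to a single solution, the same identity yields our estimate.

\begin{lemma}\label{lem:bound}
Suppose that Assumptions~\ref{ass:W} and~\ref{ass:Q} hold. For each $X\succeq0$ there is a constant $C_X$, independent of $T$, such that every $(X,T)$-trajectory satisfies
\[
s:=\Big(\sum_{t=0}^T\big(\|x_t\|^2+\|p_t\|^2\big)\Big)^{1/2}\le C_X\|x_0\|.
\]
\end{lemma}

\begin{proof}
Let $r_t:=(\sqrt Qx_t,\sqrt Wp_{t+1})$. Summing \eqref{green} with $(y,q)=(x,p)$, we obtain
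\begin{equation}\label{energy}
x_T^\top Xx_T+\sum_{t<T}\|r_t\|^2=x_0^\top p_0.
\end{equation}
In particular, $\|p_T\|^2=\|Xx_T\|^2\le\|X\|\,x_0^\top p_0$. Now write \eqref{ham} as
\begin{align*}
x_{t+1}&=(A-L_2\sqrt Q)\,x_t+\big[L_2\sqrt Qx_t-Wp_{t+1}\big],\\
p_t&=(A-\sqrt WL_1)^\top p_{t+1}+\big[L_1^\top\sqrt Wp_{t+1}+Qx_t\big].
\end{align*}
These are stable recursions, one running forward from $x_0$ and the other backward from $p_T$. Their bracketed inputs are fixed linear functions of $r_t$. For a stable $H$, the solution of $\xi_{t+1}=H\xi_t+f_t$ is the convolution of $(H^j)_{j\ge0}$ with $(\xi_0,f_0,f_1,\ldots)$, so its $\ell^2$ norm is at most $\sum_j\|H^j\|<\infty$ times the $\ell^2$ norm of that sequence.\footnote{\label{fn:obs}Under observability, $x$ can be bounded without $L_2$. By \eqref{ham}, $\sqrt QA^jx_t=\sqrt Qx_{t+j}+\sum_{i=1}^j\sqrt QA^{j-i}Wp_{t+i}$. Taking $j=0,\ldots,n-1$ shows that $x_t$ is a fixed linear function of $r_t,\ldots,r_{t+n-1}$ when $t\le T-n$. Every later state is reached from $x_{\max(T-n,0)}$ in at most $n$ steps of \eqref{ham}. So $\sum_t\|x_t\|^2$ is again at most a constant times $\|x_0\|^2+\sum_t\|r_t\|^2$.}
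Hence, by \eqref{energy}, there is a constant $c$, independent of $T$ and $x_0$, such that
\[
s^2\le c\,(\|x_0\|^2+x_0^\top p_0)\le2c\,\|x_0\|\,s.
\]
Take $C_X:=2c$.
\end{proof}

\subsection{From Finite to Infinite Horizons}

A constant pairing of two $\ell^2$-bounded sequences must be small when the sequences are long. This observation proves the main theorem.

\begin{theorem}[Convergence; {\cite[Theorem 3]{KY}}]\label{thm:main}
Suppose that Assumptions~\ref{ass:W} and~\ref{ass:Q} hold.
\begin{enumerate}
\item[(a)] The ARE \eqref{are} has exactly one PSD solution $P_{ss}$, and $\Phi^T(X)\to P_{ss}$ for every $X\succeq0$.
\item[(b)] The matrix $\bar A:=(I+WP_{ss})^{-1}A$ is stable.
\item[(c)] There exist $V=\left[\begin{smallmatrix}V_1\\V_2\end{smallmatrix}\right]\in\mathbb C^{2n\times n}$ of rank $n$ and a stable Jordan matrix $M$ with $FV=GVM$. For every such pair, $V_1$ is invertible and $P_{ss}=V_2V_1^{-1}$.
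\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $X,Y\succeq0$ and $T'\ge T$. Take an $(X,T)$-trajectory $(x,p)$ and a $(Y,T')$-trajectory $(y,q)$ from arbitrary unit vectors. At $t=0$, \eqref{omega} reads $\omega=x_0^\top(\Phi^{T'}(Y)-\Phi^T(X))y_0$. Summing \eqref{omega} over $t=0,\ldots,T$ and applying the Cauchy--Schwarz inequality and Lemma~\ref{lem:bound}, we get $(T+1)|\omega|\le C_XC_Y$. Thus,
\begin{equation}\label{key}
\|\Phi^{T'}(Y)-\Phi^T(X)\|\le\frac{C_XC_Y}{T+1}.
\end{equation}
So all PSD orbits are Cauchy and share one limit $P_{ss}\succeq0$. It solves \eqref{are} because $\Phi$ is continuous on the PSD cone. Any PSD solution is a constant orbit and therefore equals $P_{ss}$.

(b) For $X=P_{ss}$, the trajectory is $(\bar A^tx_0,P_{ss}\bar A^tx_0)$, whatever the horizon. By Lemma~\ref{lem:bound}, $\bar A^tx_0\to0$ for every $x_0$.

(c) Since these trajectories solve \eqref{ham}, we have $F\left[\begin{smallmatrix}I\\P_{ss}\end{smallmatrix}\right]=G\left[\begin{smallmatrix}I\\P_{ss}\end{smallmatrix}\right]\bar A$. Multiplying on the right by a Jordan basis of $\bar A$ gives one pair $(V,M)$. For any such pair and any $\xi\in\mathbb C^n$, the sequence $(y_t,q_t):=(V_1M^t\xi,V_2M^t\xi)$ solves \eqref{ham} and tends to zero. Its constant pairing \eqref{omega} with the trajectory in (b) must vanish, so $x_0^\top(V_2-P_{ss}V_1)\xi=0$ for all $x_0$ and $\xi$. Hence $V=\left[\begin{smallmatrix}I\\P_{ss}\end{smallmatrix}\right]V_1$, and $V_1$ is invertible because $V$ has rank $n$.
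\end{proof}

If $A$ is invertible, so is $G$, and (c) describes the stable invariant subspace of $G^{-1}F$, as in \cite[Corollary~2]{KY}. The usual geometric convergence also follows. Pair an $(X,T)$-trajectory with a $(P_{ss},T)$-trajectory, and compare \eqref{omega} at $t=0$ and $t=T$. This gives
\[
\|\Phi^T(X)-P_{ss}\|\le C_X\,\|X-P_{ss}\|\,\|\bar A^{T}\|,
\]
where $\bar A^T$ is the $T$th power of $\bar A$.

\subsection{Closed-Loop Stability}

The steady-state policies $(\pi^\star,\gamma^\star)$ of~\cite{KY} are those of Theorem~\ref{thm:fin} with $P_{t+1}$ replaced by $P_{ss}$ and $\nu_t\equiv\nu$. The formula for $\gamma^\star$ presupposes that $\lambda I-\Xi^\top P_{ss}\Xi$ is invertible, and we state this explicitly.

\begin{theorem}[Mean-state stability; {\cite[Theorem 4]{KY}}]
Suppose that Assumptions~\ref{ass:W} and~\ref{ass:Q} hold, $\nu$ is centered, and $D=\lambda I-\Xi^\top P_{ss}\Xi$ is invertible. Then, under $(\pi^\star,\gamma^\star)$, we have $\mathbb E[x_t]=\bar A^tx_0\to0$ for every $x_0\in\mathbb R^n$.
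\end{theorem}

\begin{proof}
The relations \eqref{cand}--\eqref{wstar} use only the invertibility of $D$ and $I+WP$. With $P=P_{ss}$, they give $x_{t+1}=\bar Ax_t+\lambda\Xi D^{-1}\hat w_t$, where $\hat w_t\sim\nu$. Take expectations and apply Theorem~\ref{thm:main}(b).
\end{proof}

\section{Relations to Earlier Proofs}\label{sec:rel}

In this section, we describe what the proof saves and what it borrows.

The pencil argument~\cite{KY,KY2,PLS} represents solutions of the ARE by generalized eigenvectors and matches PSD solutions with stable eigenvalues through a Lyapunov equation. It then pairs reciprocal eigenvalues, rules out the unit circle, and shows that $V_1$ is invertible. Convergence is a further, separate input. None of these steps is needed for Theorem~\ref{thm:main}(a), and the eigenvector formula follows afterwards from \eqref{omega}.

The simplest earlier proof that we know is the textbook comparison argument~\cite{AM,Bertsekas}. In the present setting it has five stages:
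\begin{enumerate}
\item Identify $\Phi$ with the Bellman operator of an auxiliary regulator with input matrix $\sqrt W$, and deduce that $\Phi$ preserves order.
\item Show that $\Phi^T(0)$ increases and is bounded by the cost of a stabilizing feedback, which gives a solution of the ARE.
\item Rewrite the ARE as a closed-loop Lyapunov equation, and use detectability to prove stability.
\item Squeeze $\Phi^T(X)$ between $\Phi^T(0)$ and the cost of the feedback just found, which gives convergence and uniqueness.
\item Add an argument on the pencil to obtain $V_2V_1^{-1}$.
\end{enumerate}
Our proof needs no auxiliary optimization problem, no monotonicity and no distinguished initial matrix. The two hypotheses enter once, in mirror-image roles, in Lemma~\ref{lem:bound}. Existence, uniqueness and convergence are all read off \eqref{key}, and stability is a special case of the lemma.

The ingredients themselves are known. Equations \eqref{green} and \eqref{omega} are the standard summation identity and Wronskian of discrete Hamiltonian systems~\cite{AP}. Comparing \eqref{omega} at the two endpoints is the familiar product formula for a difference of Riccati iterates; see \cite[Eq.~(7)]{DH}. The vanishing of a constant Wronskian of two square-summable solutions is a standard device for Jacobi operators~\cite{Teschl}. Closest to Lemma~\ref{lem:bound} are the horizon-independent bounds of Porretta and Zuazua~\cite{PZ} and of Gr\"une, Schaller and Schiela~\cite{GSS}. They combine an energy identity with estimates for the state and the adjoint in continuous time, and our lemma is a discrete version of that idea. For the Wasserstein game, Wu and Ji~\cite{WJ} deduce trajectory bounds from Riccati convergence, whereas we argue in the opposite direction. We have not seen the theorem obtained by averaging the Wronskian as in \eqref{key}, although the literature is too large for a firm claim of priority.

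Completion of squares, used in Lemma~\ref{lem:step}, is standard in $H_\infty$-control~\cite{BB}. Here we integrate it against a coupling, so the definition of $W_2$ is the only fact about optimal transport that we need.

\section{An Example}\label{sec:ex}

The convergence step in~\cite{KY} is its Theorem~2, which asserts that a limit exists for every PSD terminal weight without any observability condition. That intermediate statement is too strong. Take $n=m=k=2$ and
\[
A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\quad B=\Xi=I,\quad R=\tfrac45I,\quad\lambda=4,\quad Q=0,\quad Q_f=\mathrm{diag}(3,0).
\]
Then $W=I$, so Assumption~\ref{ass:W} holds, and
\[
\Phi(\mathrm{diag}(a,b))=\mathrm{diag}\Big(\frac{4b}{1+b},\frac{4a}{1+a}\Big).
\]
The iterates alternate between $\mathrm{diag}(3,0)$ and $\mathrm{diag}(0,3)$. Assumption~\ref{ass:pen} holds for every horizon because $4>3$, yet there is no limit. Thus, Assumption~\ref{ass:Q} cannot be omitted even from the convergence claim. The statement of \cite[Theorem~3]{KY} is unaffected, since it assumes observability.

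\section{Conclusions and Future Work}

For $W\succeq0$, under stabilizability and detectability, one identity and the resulting $\ell^2$ bound have given $(i)$ convergence of the Riccati recursion to the only PSD solution of the ARE, $(ii)$ stability of the associated closed-loop matrix, and $(iii)$ the generalized eigenvector formula. We have not addressed optimality of the steady-state policies for an infinite-horizon cost; the average-cost criterion is studied in~\cite{KY2}. The conservation law \eqref{omega} does not depend on the sign of $W$, so a natural next step is to find a substitute for Lemma~\ref{lem:bound} when $W$ is indefinite.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

For arbitrary $u$, $w$ and $\hat w$, let $a:=u-u^\star$ and $b:=w-\frac1\lambda\Xi^\top p$. By \eqref{next}, $Ax+Bu+\Xi w=y+Ba+\Xi b$. Therefore,
\begin{align*}
\|u\|_R^2&=p^\top BR^{-1}B^\top p-2p^\top Ba+\|a\|_R^2,\\
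\|Ax+Bu+\Xi w\|_P^2&=p^\top y+2p^\top(Ba+\Xi b)+\|Ba+\Xi b\|_P^2,\\
-\lambda\|w-\hat w\|^2&=-\tfrac1\lambda p^\top\Xi\Xi^\top p-2p^\top\Xi(b-\hat w)-\lambda\|b-\hat w\|^2.
\end{align*}
The first terms on the right add up to $p^\top(Wp+y)=p^\top Ax=x^\top(\Phi(P)-Q)x$. Moreover, $Z(P)=\lambda^2D^{-1}-\lambda I$, so
\[
\|\Xi b\|_P^2-\lambda\|b-\hat w\|^2=\hat w^\top Z(P)\hat w-\|b-\lambda D^{-1}\hat w\|_D^2.
\]
Let $\ell$ be the sum of $\|x\|_Q^2$ and the three left-hand sides. We have shown that
\[
\ell=x^\top\Phi(P)x+\hat w^\top Z(P)\hat w+\|a\|_{R+B^\top PB}^2-\|w-w^\star(\hat w)\|_D^2+2p^\top\Xi\hat w+2a^\top B^\top P\Xi b.
\]
By the definition of $W_2$, $h(u,\mu)$ is the supremum of $\mathbb E[\ell]$ over couplings of $w\sim\mu$ and $\hat w\sim\nu$.

If $u=u^\star$, then $a=0$. Since $\mathbb E[\hat w]=0$, every coupling gives $\mathbb E[\ell]\le v$. If $\mu=\mu^\star$, use the coupling $w=w^\star(\hat w)$. Then $b=\lambda D^{-1}\hat w$ also has mean zero, and $\mathbb E[\ell]=v+\|a\|_{R+B^\top PB}^2\ge v+\|a\|_R^2$. \qed

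\section{Proof of Theorem~\ref{thm:fin}}\label{app:fin}

By \eqref{psd} and Assumption~\ref{ass:pen}, the matrices $P_T,P_{T-1},\ldots,P_0$ are successively well defined and PSD. We claim that, for all $\pi$, $\gamma$, $t$ and $x$,
\begin{equation}\label{saddle}
J_t^{\pi^\star,\gamma}(x)\le x^\top P_tx+z_t\le J_t^{\pi,\gamma^\star}(x).
\end{equation}
Equality holds at $t=T$. Suppose that \eqref{saddle} holds at $t+1$. These one-sided quadratic bounds ensure that the integral in \eqref{cost} exists for both policy pairs. Insert them into \eqref{cost}, and apply Lemma~\ref{lem:step} with $P=P_{t+1}$ and $\nu=\nu_t$. Since $u^\star=K_tx$, this gives the left inequality at $t$, together with
\[
J_t^{\pi,\gamma^\star}(x)\ge x^\top P_tx+z_t+\|\pi_t(x)-K_tx\|_R^2.
\]
This completes the induction. By \eqref{saddle}, $(\pi^\star,\gamma^\star)$ is a saddle point and $V_t(x)=x^\top P_tx+z_t$. By the last display, no policy with $\pi_t(x)\ne K_tx$ attains $V_t(x)$. \qed

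\end{document}
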